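# Saturation of inertial primal-dual dynamics and algorithms for smooth bilinearly coupled saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Fliege and Vuong obtained fast convergence rates for a second-order primal-dual system with vanishing damping and for an inertial algorithm derived from it. We prove lower bounds for both that hold problem by problem, for finite-dimensional convex objectives with Lipschitz gradients and a nonzero coupling. First, their estimate $O(t^{-2\alpha/3})$ for the squared velocity is attained for all strongly convex $C^3$ objectives and almost every initial condition. Second, consider the algorithm with the Nesterov or Chambolle–Dossal rule and step sizes strictly below the inverse Lipschitz constants. For almost every choice of the first two iterates, the distance to the saddle set is not $o(k^{-p})$, where $p$ depends only on the inertial and extrapolation parameters ($p=2$ for the Nesterov rule). This holds if the objectives are $C^4$ or the coupling is invertible, and an example shows that it can fail when neither condition holds. For strongly convex $C^4$ objectives, the primal-dual gap is then asymptotic to a positive multiple of $k^{-2p}$, although the uncoupled algorithm converges linearly. For real-analytic strongly convex objectives, the same rate holds for almost every start at rest, outside a discrete set of values of the extrapolation parameter or of the coupling strength.

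**Key Words:** Saddle point problem; Damped inertial dynamics; Nesterov acceleration; Lower bounds; Saturation

**Mathematics Subject Classification:** 37N40; 39A30; 65K10; 90C25

## 1 Introduction

Let $\mathcal X,\mathcal Y$ be finite-dimensional Euclidean spaces and let $A:\mathcal X\to\mathcal Y$ be a **nonzero** linear operator. We study the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ L(x,y)=f(x)+\langle Ax,y\rangle-g(y).\tag{1.1}$$

Throughout, $f$ and $g$ are convex, their gradients are $l_f$- and $l_g$-Lipschitz, and the set $\mathbb S$ of saddle points is nonempty. For $z=(x,y)\in\mathcal Z:=\mathcal X\times\mathcal Y$, put

$$H(z)=f(x)+g(y),\qquad Jz=(A^*y,-Ax).$$

The operator $J$ is skew-symmetric, and $\mathbb S$ is the closed convex set of zeros of $\nabla H+J$. Both $\nabla H$ and $J$ are constant on $\mathbb S$, and the primal-dual gap

$$G(z):=L(x,y^*)-L(x^*,y)=H(z)-H(z^*)-\langle\nabla H(z^*),z-z^*\rangle$$

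does not depend on $z^*\in\mathbb S$ (see [8, Proposition 2.1]). We write $P$ for the orthogonal projection onto $\mathcal R:=\operatorname{ran}J=\operatorname{ran}A^*\times\operatorname{ran}A$, and $J^{-1}$ for the inverse of $J$ on $\mathcal R$.

### 1.1 Lower bounds for individual problems

Su et al. [13] related Nesterov's method to a second-order equation with damping $\alpha/t$. Primal-dual versions were developed by Zeng et al. [15] and, for linear constraints, by Boţ and Nguyen [5] and Boţ et al. [4]. Ding, Fliege and Vuong [6] analyzed the system

$$\ddot z+\frac\alpha t\dot z+\nabla H(z)+J(z+\theta t\dot z)=0,\qquad t\ge t_0>0.\tag{1.2}$$

For strongly convex objectives, $\alpha>3$ and $\theta=3/(2\alpha)$, they bounded the gap and the squared velocity by $O(t^{-2\alpha/3})$. They also discretized (1.2) and proved $G(z_k)=O(k^{-2})$ in the convex case. For a closely related scheme with noncritical parameters, He and Fang [8] obtained $o(k^{-2})$ for the gap and $o(k^{-1})$ for the stationarity residual.

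One might expect much faster convergence on favorable problems. When $A=0$, the algorithm of [6] is Nesterov's method. Li et al. [10] and Bao et al. [2] showed that this method converges linearly under strong convexity, without knowing the modulus. Other methods solve (1.1) at a linear rate when $f,g$ are strongly convex or $A$ is invertible [7, 9]. Lower bounds for vanishing damping, such as those in [1, 14], concern specially chosen objectives and do not settle what the algorithm does on a given problem.

We show that the coupling causes *saturation*: the rate stops at a fixed power, however well conditioned the problem is. We know of no earlier lower bound of this kind for general nonlinear problems (1.1). The contributions are as follows.

**(a) The continuous case.** For all strongly convex $C^3$ objectives, $\alpha>3$ and $\frac1{\alpha-1}<\theta\le\frac3{2\alpha}$, almost every trajectory satisfies $\|\dot z(t)\|^2\asymp t^{-2(\alpha-1/\theta)}$. Hence the velocity estimate of [6, Theorem 2.5] cannot be improved on any such problem.

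**(b) The discrete case.** Let $p$ be the discrete counterpart of $1/\theta$, and let the step sizes be strictly below $1/l_f$ and $1/l_g$. If $f,g\in C^4$ or $A$ is invertible, then $\operatorname{dist}(z_k,\mathbb S)\ne o(k^{-p})$ for almost every pair of first iterates. No growth, nondegeneracy or uniqueness assumption is needed. A three-dimensional example shows that the statement fails for general Lipschitz gradients and singular $A$. For strongly convex $C^4$ objectives, $k^{2p}G(z_k)$ converges, and its limit is almost always positive. For analytic objectives we extend this last result to the start at rest used in [6], outside a discrete set of parameter values.

The proofs borrow several classical ideas. The separation of fast rotation from slow drift, with its adiabatic invariant, comes from charged particle motion [11]. Lemma 3.1 is an asymptotic summation argument in the spirit of Benzaid and Lutz [3]. Confining exceptional initial pairs to a lower-dimensional graph is the stable manifold method, applied to momentum methods by O'Neill and Wright [12]. The invertible case uses a discrete form of Liouville's volume formula.

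### 1.2 Overview

Section 2 treats the dynamical system and Section 3 the algorithm. Subsection 3.1 contains linear estimates, Subsection 3.2 the general lower bound and the counterexample, and Subsection 3.3 the exact rates. Section 4 concludes. "Almost every" refers to Lebesgue measure, and $C$ denotes a constant that may change from line to line.

## 2 Primal-dual dynamical systems: the exact decay of the velocity

In this section $\alpha>3$ and $\frac1{\alpha-1}<\theta\le\frac3{2\alpha}$. Set

$$p=1/\theta,\qquad q=\alpha-p,\qquad \nu=\min\{1,q-1\},$$

so that $1<q\le p/2$. Since $\nabla H$ is Lipschitz, solutions of (1.2) are global, and the flow between two finite times is bi-Lipschitz.

**Lemma 2.1.** *Let $\Psi$ be differentiable and strongly convex with $\min\Psi=\Psi(0)=0$, and let $M\ge0$. Suppose that*

$$\ddot\delta+\frac\alpha t\dot\delta+\nabla\Psi(\delta)+J(\delta+\theta t\dot\delta)=r,\qquad\|r\|\le Mt^{-q}\|\delta\|,$$

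*and put $W=\Psi(\delta)+\frac12\|\dot\delta\|^2$. There are $C$ and $\tau_0$, independent of $\delta$, such that the following hold for $\tau\ge\tau_0$.*

*(1) $t^{2q}W(t)\le C\tau^{2q}W(\tau)$ for $t\ge\tau$.*

*(2) If $\Psi(\delta)=\frac12\langle Q\delta,\delta\rangle$ with $Q$ symmetric, then $c=\lim_{t\to\infty}t^{2q}\|P\dot\delta(t)\|^2$ exists, and*

$$\big|c-\tau^{2q}\|P\dot\delta(\tau)\|^2\big|\le C\tau^{2q-\nu}W(\tau).$$

*Proof.* (1) Let $\mathcal E=W+\frac pt\langle\delta,\dot\delta\rangle$. Strong convexity gives $\mathcal E=(1+O(1/t))W$. The terms containing $J$ cancel on differentiation:

$$\dot{\mathcal E}=-\frac qt\|\dot\delta\|^2-\frac pt\langle\nabla\Psi(\delta),\delta\rangle-\frac{p(\alpha+1)}{t^2}\langle\delta,\dot\delta\rangle+\Big\langle r,\dot\delta+\frac pt\delta\Big\rangle.$$

Since $\langle\nabla\Psi(\delta),\delta\rangle\ge\Psi(\delta)$ and $p\ge2q$, we get $\dot{\mathcal E}\le(-2q/t+Ct^{-1-\nu})\mathcal E$ for large $t$. Gronwall's lemma proves (1).

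(2) Put $u=(I-P)\dot\delta$ and $\eta=P\dot\delta+\frac ptJ^{-1}P(Q+J)\delta$. The equation gives $\dot u=O(\sqrt W)$ and

$$\dot\eta=-\theta tJ\eta-\frac qt\eta+\frac ptJ^{-1}PQ(\eta+u)+O(t^{-1-\nu}\sqrt W).$$

Let $F=\frac12\langle J^{-1}\eta,QJ^{-1}\eta\rangle+\langle J^{-2}\eta,Qu\rangle$. Then

$$\begin{aligned}
\frac d{dt}\frac{\|\eta\|^2}2&=-\frac qt\|\eta\|^2-\frac pt\langle J^{-1}\eta,Q(\eta+u)\rangle+O(t^{-1-\nu}W),\\
\dot F&=-\theta t\langle J^{-1}\eta,Q(\eta+u)\rangle+O(W).
\end{aligned}$$

Therefore $\mathcal I=\frac12\|\eta\|^2-p^2t^{-2}F$ satisfies

$$\frac d{dt}(t^{2q}\mathcal I)=O(t^{2q-1-\nu}W),\qquad \mathcal I=\tfrac12\|P\dot\delta\|^2+O(W/t).$$

Integrating over $[\tau,\infty)$ and using (1) proves (2). □

**Theorem 2.1.** *Let $f,g$ be strongly convex and of class $C^3$, let $\alpha>3$, and let $\frac1{\alpha-1}<\theta\le\frac3{2\alpha}$. Every solution of (1.2) satisfies $\|\dot z(t)\|^2=O(t^{-2(\alpha-1/\theta)})$, and*

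$$\lim_{t\to\infty}t^{2(\alpha-1/\theta)}\|P\dot z(t)\|^2$$

*exists. The limit is positive for almost every $(z(t_0),\dot z(t_0))$. In particular, if $\theta=3/(2\alpha)$, then $\|\dot z(t)\|^2\asymp t^{-2\alpha/3}$ for almost every initial condition.*

*Proof.* Fix a ball of initial conditions centered at $(z^*,0)$. Lemma 2.1(1), with $\Psi=G(z^*+\cdot)$ and $r=0$, gives $\|z-z^*\|+\|\dot z\|\le Ct^{-q}$ uniformly on this ball.

Since $\nabla^2H$ is locally Lipschitz, the difference $\delta$ of two such solutions satisfies the hypotheses of Lemma 2.1(2) with $Q=\nabla^2H(z^*)$ and a common $M$. Taking the constant $z^*$ as one of the solutions shows that the limit exists.

If the limit vanishes for two solutions, it vanishes for their difference. Thus

$$\|P\dot\delta(\tau)\|^2\le C\tau^{-\nu}\big(\|\delta(\tau)\|^2+\|\dot\delta(\tau)\|^2\big).$$

For a fixed large $\tau$, this yields $\|P\dot\delta(\tau)\|^2\le\|\delta(\tau)\|^2+\|(I-P)\dot\delta(\tau)\|^2$. The states at time $\tau$ of the solutions with zero limit therefore lie on a Lipschitz graph of codimension $\dim\mathcal R>0$. They form a null set, and so do their initial conditions. A countable union of balls completes the proof. □

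## 3 Saturation of the inertial primal-dual algorithm

Put $\beta_k=(t_k-1)/t_{k+1}$. For any sequence $(z_k)$, write $\bar z_k=z_k+\beta_k(z_k-z_{k-1})$. By equations (3.15) and (3.20) of [6], Algorithm 1 of that paper generates $z_k=(x_k,y_k)$ through

$$\begin{aligned}
x_{k+1}&=\bar x_k-\sigma\nabla f(\bar x_k)-\sigma A^*\Big(y_k+\frac{t_{k+1}}\gamma(y_{k+1}-y_k)\Big),\\
y_{k+1}&=\bar y_k-\rho\nabla g(\bar y_k)+\rho A\Big(x_k+\frac{t_{k+1}-1+\gamma}\gamma(x_{k+1}-x_k)\Big).
\end{aligned}\tag{3.1}$$

We always assume that the parameters are *admissible* in the sense of [6]. This means that $\sigma,\rho,\gamma>0$, that $(t_k)$ is nondecreasing, and that

$$\max\{\sigma l_f,\rho l_g\}\le\gamma\le1,\qquad t_1=1,\qquad t_{k+1}^2-t_k^2\le\gamma t_{k+1}.$$

We also assume that $t_2>1$ and $t_{k+1}-t_k=\frac1{\alpha-1}+O(1/k)$ for some $\alpha\ge3$. This covers the Chambolle–Dossal rule $t_k=1+\frac{k-1}{\alpha-1}$. It also covers the Nesterov rule $t_{k+1}^2-t_{k+1}=t_k^2$, for which $\alpha=3$ and $\gamma=1$. Define

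$$p:=\gamma(\alpha-1).$$

Admissibility implies $2\le p\le\alpha-1$.

We distinguish two initializations. In the *start at rest* of [6], $z_0=z_1$ and (3.1) is applied for $k\ge1$. In a *free start*, $(z_1,z_2)$ is arbitrary and (3.1) is applied for $k\ge2$. This corresponds to the free initial velocity in (1.2). For example, a statement about almost every free start holds almost surely if $z_1$ has a density and $z_2$ receives one arbitrarily small independent perturbation with a density.

### 3.1 Preliminary estimates

After the substitution $x=\sqrt\sigma x'$, $y=\sqrt\rho y'$, we may take $\sigma=\rho=1$. Then $\nabla H$ is $l$-Lipschitz with $l\le1$, and $l<1$ if originally $\sigma l_f,\rho l_g<1$. The algorithm becomes

$$(I+J\Theta_k)(z_{k+1}-z_k)=\beta_k(z_k-z_{k-1})-\nabla H(\bar z_k)-Jz_k,\tag{3.2}$$

where $\gamma\Theta_k=\operatorname{diag}\big((t_{k+1}-1+\gamma)I,\ t_{k+1}I\big)$.

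The matrix $\Theta_k$ commutes with $P$. Also, $I+J\Theta_k$ is invertible, because $J\Theta_k$ is similar to a skew-symmetric matrix. From $t_k=\frac k{\alpha-1}+O(\log k)$ we obtain

$$(I+J\Theta_k)^{-1}\big|_{\mathcal R}=\frac pkJ^{-1}+O(k^{-3/2}),\qquad\beta_k=1-\frac\alpha k+O(k^{-3/2}),\qquad\prod_{i=j}^{k-1}\beta_i\le C\Big(\frac jk\Big)^\alpha.\tag{3.3}$$

If $l<1$, then $I-\nabla H$ is a bi-Lipschitz bijection. So is the map $(z_{k-1},z_k)\mapsto(z_k,z_{k+1})$ for $k\ge2$, since $\beta_k>0$. In that case, null sets and open sets of states at any time correspond to null sets and open sets of free starts.

We use one result from [6, Propositions 3.1 and 3.2]. For $z^*\in\mathbb S$ there is an energy $\mathcal E_k$, a function of $(z_{k-1},z_k)$, with

$$\mathcal E_k\ge\gamma t_k^2G(z_k)+\tfrac12\|\gamma(z_k-z^*)+(t_k-1)(z_k-z_{k-1})\|^2,$$

and each step (3.1) gives $\mathcal E_{k+1}\le\mathcal E_k$. This is a one-step inequality whose proof does not use the initialization. Now $z_k$ is a convex combination of $z_{k-1}$ and the bounded vector $z_k+\frac{t_k-1}\gamma(z_k-z_{k-1})$. Hence, for either start,

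$$(z_k)\text{ is bounded and }G(z_k)\to0.\tag{3.4}$$

The next lemma separates a slow variable $w_k$ from a fast variable $\eta_k$. We write $s^\Lambda=e^{(\log s)\Lambda}$.

**Lemma 3.1.** *Given $p\ge0$, $0<\nu\le\frac14$, $0<\lambda<1$ and $M\ge1$, there are $K_0$ and $C$ with the following property. Let $\Lambda,T$ be complex square matrices with*

$$\|s^\Lambda\|\le Ms^p\max\{s,1/s\}^{\nu/4}\quad(s>0),\qquad\|T^j\|\le M\lambda^j\quad(j\ge0).\tag{3.5}$$

*Let $K_0\le K\le K'\le\infty$ and $s_k=k/K$. Suppose that, for $K\le k<K'$,*

$$\begin{aligned}
\big\|w_{k+1}-\big(\tfrac k{k+1}\big)^\Lambda w_k\big\|&\le\frac Mk\big(k^{-1/2}\|w_k\|+\|\eta_k\|+\varrho_k\big),\\
\|\eta_{k+1}-T\eta_k\|&\le M\big(k^{-1/2}(\|w_k\|+\|\eta_k\|)+\varrho_k\big),
\end{aligned}\tag{3.6}$$

*where $0\le\varrho_k\le Rs_k^{-p-\nu}$. Put $D=\|w_K\|+\|\eta_K\|$. Then, for $K\le k\le K'$,*

$$\|w_k\|\le C(D+R)s_k^{-p+\nu/4},\qquad\|\eta_k\|\le C(D+R)s_k^{-p-\nu}.\tag{3.7}$$

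*If $K'=\infty$, then $b=\lim s_k^\Lambda w_k$ exists, and*

$$\|s_k^\Lambda w_k-b\|\le C(K^{-1/2}D+R)s_k^{-3\nu/4}\qquad(k\ge K).\tag{3.8}$$

*Proof.* First let $K'$ be finite. Put $b_k=s_k^\Lambda w_k$, $X=\max_{K\le k\le K'}\|b_k\|$ and $R'=K^{-1/2}X+R$. By (3.5),

$$k^{-1/2}\|w_k\|+\varrho_k\le CR's_k^{-p-\nu}.$$

In the equivalent norm $\|\eta\|_*=\sup_j\lambda^{-j}\|T^j\eta\|$, the matrix $T$ has norm at most $\lambda$. With $\lambda_1=(1+\lambda)/2$ and $K$ large, (3.6) therefore gives

$$\|\eta_{k+1}\|_*\le\lambda_1\|\eta_k\|_*+CR's_k^{-p-\nu}.$$

Since $s_k/s_j\le1+k-j$ for $j\le k$, iteration yields

$$\|\eta_k\|\le C\lambda_1^{k-K}D+CR's_k^{-p-\nu}.$$

Inserting this into the first inequality of (3.6), we get

$$\|b_{k+1}-b_k\|\le\frac Cks_k^{-3\nu/4}\big(R'+s_k^{p+\nu}\lambda_1^{k-K}D\big).$$

Summation gives

$$\|b_m-b_k\|\le C(R'+D/K)s_k^{-3\nu/4}\qquad(K\le k\le m\le K').$$

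Taking $k=K$ shows that $X\le C(D+R)+CK^{-1/2}X$. Hence $X\le C(D+R)$ for large $K$, which proves (3.7). The constants do not depend on $K'$, so the last display also proves (3.8). □

Now let $Q$ be symmetric with $0\preceq Q\preceq I$. Decompose $\mathcal Z=\mathcal R\oplus\mathcal U\oplus\mathcal N$ orthogonally, where

$$\mathcal N=\ker J\cap\ker Q,\qquad\mathcal U=\ker J\cap\mathcal N^\perp.$$

Write $P_{\mathcal U},P_{\mathcal N}$ for the projections, and $\delta^\perp=\delta-P_{\mathcal N}\delta$. The operator $Q_{\mathcal U}=P_{\mathcal U}Q|_{\mathcal U}$ is positive definite. Define

$$V=Q_{\mathcal U}^{-1}P_{\mathcal U}Q,\qquad E=(I-V)|_{\mathcal R},\qquad\hat Q=PQE,\qquad B=J^{-1}\hat Q,\qquad\Lambda=p(I+B).$$

Then $\delta^\perp=EP\delta+V\delta$. Since $P_{\mathcal U}QE=0$, we also have $\hat Q=E^*QE\succeq0$.

**Lemma 3.2.** *(1) The group $e^{\tau B}$ preserves the form $\langle\hat Q\cdot,\cdot\rangle$. Moreover, $\|e^{\tau B}\|\le1+C|\tau|$, and $\inf_{\tau\in\mathbb R}\|e^{\tau B}a\|>0$ for every $a\in\mathcal R\setminus\{0\}$.*

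*(2) Suppose that a real or complex sequence satisfies*

$$(I+J\Theta_k)(\delta_{k+1}-\delta_k)=\beta_k(\delta_k-\delta_{k-1})-Q\bar\delta_k-J\delta_k-r_k.\tag{3.9}$$

*For each $\nu\in(0,\frac14]$ there are $T,M,\lambda$, independent of the sequence, such that (3.5) and (3.6) hold with*

$$w_k=P\delta_k,\qquad\eta_k=(w_k-w_{k-1},V\delta_k,V\delta_{k-1}),\qquad\varrho_k=\|r_k\|.$$

*The constants are uniform when $Q$ ranges over a compact set on which $\mathcal N$ is constant.*

*Proof.* (1) Along $w'=Bw$ we have $\frac d{d\tau}\langle\hat Qw,w\rangle=2\langle\hat Qw,J^{-1}\hat Qw\rangle=0$. It follows that $\|w'\|\le C\|w(0)\|$, which gives the growth bound. If $\hat Qa\ne0$, conservation keeps the orbit of $a$ away from zero. If $\hat Qa=0$, the orbit is constant.

(2) The projection onto $\mathcal R$ of the right-hand side of (3.9) is $-(J+\hat Q)w_k+O(\|\eta_k\|+\varrho_k)$. By (3.3),

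$$w_{k+1}-w_k=-\frac1k\Lambda w_k+\frac1kO\big(k^{-1/2}\|w_k\|+\|\eta_k\|+\varrho_k\big).$$

This gives the first inequality of (3.6). With $v_k=V\delta_k$, projection onto $\mathcal U$ gives

$$v_{k+1}=(I-Q_{\mathcal U})\bar v_k+V(w_{k+1}-\bar w_k)-P_{\mathcal U}r_k.$$

These two identities prove the second inequality with

$$T(d,v,v')=\big(0,\ (I-Q_{\mathcal U})(2v-v')-Vd,\ v\big).$$

Each nonzero eigenvalue of $T$ solves $\zeta^2-2(1-\mu)\zeta+(1-\mu)=0$ for an eigenvalue $\mu\in(0,1]$ of $Q_{\mathcal U}$. Its modulus is therefore $\sqrt{1-\mu}<1$. Together with (1), this proves (3.5). Uniformity follows from compactness and Cauchy's integral formula for $T^j$. □

### 3.2 A lower bound without growth conditions

The saddle points may be degenerate and nonisolated. Convexity limits the influence of the degenerate directions.

**Lemma 3.3.** *Let $H\in C^4$. Then $\ker\nabla^2H(z^*)$ is the same for all $z^*\in\mathbb S$. Its intersection $\mathcal N$ with $\ker J$ contains $\mathbb S-\mathbb S$. Uniformly for $z^*\in\mathbb S$ and $e$ in bounded sets,*

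$$\|\nabla^2H(z^*+e)P_{\mathcal N}\|\le C\big(\|e^\perp\|+\|e\|^2\big).\tag{3.10}$$

*Proof.* Let $z\in\mathbb S$, and let $z'$ lie in the relative interior of $\mathbb S$. Write $z'=\mu z+(1-\mu)z''$ with $z''\in\mathbb S$ and $\mu\in(0,1]$. Convexity gives $G(z'+\mu e)\le\mu G(z+e)$ for all $e$. Since $G$ and $\nabla G$ vanish on $\mathbb S$, it follows that $\mu\nabla^2H(z')\preceq\nabla^2H(z)$.

Thus the kernel is constant on the relative interior, and it contains the kernel at every point of $\mathbb S$. Continuity gives the reverse inclusion. Since $\nabla H$ and $J$ are constant on the convex set $\mathbb S$, we have $\mathbb S-\mathbb S\subset\mathcal N$.

For $n\in\mathcal N$, the nonnegative function $z\mapsto\langle\nabla^2H(z)n,n\rangle$ vanishes at $z^*$, so its derivative vanishes there. By polarization, $\nabla^3H(z^*)[n,n',\cdot]=0$ for all $n,n'\in\mathcal N$. Taylor's formula now gives (3.10). □

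**Theorem 3.1.** *Let $\sigma l_f<1$ and $\rho l_g<1$. Assume that at least one of the following holds:*

*(i) $f$ and $g$ are of class $C^4$;*

*(ii) $A$ is invertible.*

*Then, for almost every free start $(z_1,z_2)$,*

$$\limsup_{k\to\infty}\ k^p\operatorname{dist}(z_k,\mathbb S)>0.$$

*In case (i), the exceptional starts have Hausdorff dimension at most $2\dim\mathcal Z-2\operatorname{rank}A$.*

*Proof.* Call a sequence *fast* if $\operatorname{dist}(z_k,\mathbb S)=o(k^{-p})$.

**Case (i), Step 1: fast sequences satisfy a better estimate.** Let $(z_k)$ be fast. Projecting (3.2) onto $\mathcal N$ gives

$$P_{\mathcal N}(z_{k+1}-\bar z_k)=-P_{\mathcal N}\nabla G(\bar z_k).\tag{3.11}$$

All points of $\mathbb S$ have the same component in $\mathcal N^\perp$, so $(z_{k+1}-\bar z_k)^\perp=o(k^{-p})$. Therefore

$$\operatorname{dist}(\bar z_k,\mathbb S)\le\|\bar z_k-z_{k+1}\|+o(k^{-p})\le l\operatorname{dist}(\bar z_k,\mathbb S)+o(k^{-p}).$$

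As $l<1$, we get $\operatorname{dist}(\bar z_k,\mathbb S)=o(k^{-p})$.

Expand $\nabla G$ at the point of $\mathbb S$ nearest to $\bar z_k$. These points are bounded by (3.4), and $P_{\mathcal N}\nabla^2H=0$ on $\mathbb S$. Hence the right-hand side of (3.11) is $O(k^{-2p})$, and $d_k=P_{\mathcal N}(z_k-z_{k-1})$ satisfies

$$d_{k+1}=\beta_kd_k+O(k^{-2p}).$$

Using (3.3), $\alpha\ge p+1$ and $p\ge2$, we find $d_k=O(k^{-p-1}\log k)$. So $z_k$ converges to some $z^*\in\mathbb S$, and $e_k=z_k-z^*=O(k^{-p}\log k)$.

The sequence $e_k$ satisfies (3.9) with $Q=\nabla^2H(z^*)$ and $r_k=O(\|\bar e_k\|^2)=O(k^{-p-1})$. Lemmas 3.1 and 3.2 with $\nu=\frac14$ give

$$Pe_k=s_k^{-\Lambda}b+O(k^{-p-1/8}),\qquad Ve_k=O(k^{-p-1/4}).$$

Since $Pe_k=o(k^{-p})$, Lemma 3.2(1) forces $b=0$. Thus, for some integer $j$,

$$\|z^*\|\le j,\qquad\|e_k^\perp\|+\|e_k\|^2\le jk^{-p-1/8}\quad(k\ge1).\tag{3.12}$$

**Case (i), Step 2: these sequences lie on a Lipschitz graph.** Fix $j$. Let $(z_k)$ and $(z_k')$ be generated by the algorithm and satisfy (3.12), with limits $z^*$ and $z^{**}$. The constants below do not depend on the two sequences or on $K$. The difference $\delta_k=z_k-z_k'$ satisfies (3.9) with $r_k=(Q_k-Q)\bar\delta_k$, where

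$$Q=\int_0^1\nabla^2H\big(\tau z^*+(1-\tau)z^{**}\big)d\tau,\qquad Q_k=\int_0^1\nabla^2H\big(\tau\bar z_k+(1-\tau)\bar z_k'\big)d\tau.$$

By Lemma 3.3, these matrices $Q$ lie in a compact set on which $\mathcal N$ is constant. By (3.10), (3.12) and symmetry,

$$\|Q_k-Q\|\le C/k,\qquad\|(Q_k-Q)P_{\mathcal N}\|=\|P_{\mathcal N}(Q_k-Q)\|\le Ck^{-p-1/8}.\tag{3.13}$$

For large $K$, define the finite quantities

$$D=\|\delta_{K-1}\|+\|\delta_K\|,\qquad X=\sup_{k\ge K-1}s_k^{p-1/2}\|\delta_k^\perp\|,\qquad Y=\sup_{k\ge K-1}\|\delta_k\|.$$

By (3.13) and Lemma 3.1 with $\nu=\frac18$,

$$R:=\sup_{k\ge K}s_k^{p+1/8}\|r_k\|\le C(K^{-1}X+K^{-2}Y),\qquad X\le C(D+R).$$

The increments $d_k=P_{\mathcal N}(\delta_k-\delta_{k-1})$ satisfy $d_{k+1}=\beta_kd_k-P_{\mathcal N}r_k$. Hence (3.3) and (3.13) give

$$\sum_{k>K}\|d_k\|\le CKD+C\sum_{k\ge K}k\|P_{\mathcal N}r_k\|\le CKD+CK^{-1/8}Y.$$

For large $K$ we obtain, in turn,

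$$Y\le C(X+KD),\qquad R\le C(X+D)/K,\qquad X\le CD,\qquad R\le CD/K.$$

Since $P\delta_k=O(k^{-p-1/8})$, the limit $b$ in Lemma 3.1 is zero. Then (3.8) at $k=K$ gives $\|P\delta_K\|\le CK^{-1/2}D$. Fix $K$ so large that $CK^{-1/2}\le\frac12$. We conclude that

$$\|P\delta_K\|\le\|\delta_{K-1}\|+\|(I-P)\delta_K\|.$$

So the states $(z_{K-1},z_K)$ of all sequences satisfying (3.12) lie on a Lipschitz graph of codimension $\dim\mathcal R=2\operatorname{rank}A$. Pulling back to $(z_1,z_2)$ and taking the union over $j$ proves case (i).

**Case (ii).** Now $\mathcal R=\mathcal Z$ and $\mathbb S=\{z^*\}$. Let $n=\dim\mathcal Z$. Fix a large $K$ and a vector $d$. Let $\phi_k(z)$ be the $k$-th iterate when $(z_{K-1},z_K)=(z-d,z)$.

By (3.2) and (3.3), the difference of two such sequences satisfies $\delta_K=\delta_{K-1}$ and

$$\|\delta_{k+1}-\delta_k\|\le\frac{C_1}k\big(\|\delta_k\|+\|\delta_k-\delta_{k-1}\|\big).$$

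If $K\ge8C_1$, induction gives

$$\|\delta_{k+1}\|\ge\tfrac12\|\delta_k\|,\qquad\|\delta_{k+1}-\delta_k\|\le\frac{4C_1}k\|\delta_{k+1}\|\le\tfrac12\|\delta_{k+1}\|.$$

Thus $\phi_k$ and $\bar\phi_k$ are bi-Lipschitz. By Rademacher's theorem, for almost every $z$ all the Jacobians $Z_k=D\phi_k(z)$ exist, and so do all the symmetric Hessians $Q_k=\nabla^2H(\bar\phi_k(z))$. The last estimate also gives $\|(Z_k-Z_{k-1})Z_k^{-1}\|\le C/k$. Differentiating (3.2), we obtain, uniformly in $z$,

$$Z_{k+1}Z_k^{-1}=I-\frac pk(I+J^{-1}Q_k)+O(k^{-3/2}).$$

Since $J^{-1}$ is skew-symmetric and $Q_k$ is symmetric, $\operatorname{tr}(J^{-1}Q_k)=0$. The objectives therefore drop out of the leading term of the determinant:

$$\det(Z_{k+1}Z_k^{-1})=1-\frac{pn}k+O(k^{-3/2}).$$

For $K$ large this gives $\det Z_k\ge ck^{-pn}$ with $c>0$. By change of variables,

$$\operatorname{vol}\{z:\|\phi_k(z)-z^*\|\le\epsilon k^{-p}\}\le C\epsilon^n\qquad(k\ge K,\ \epsilon>0).$$

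A point $z$ that generates a fast sequence belongs to these sets for all large $k$. By Fatou's lemma, such points have measure at most $C\epsilon^n$ for every $\epsilon$, and hence measure zero. The set of fast states is Borel, so Fubini's theorem in $d$ completes the proof. □

Without either hypothesis, a flat direction in $\ker A$ can damp the slow motion.

**Proposition 3.1.** *There is a problem (1.1) on $\mathbb R^2\times\mathbb R$ with $A\ne0$ and $\mathbb S=\{0\}$, and there are admissible parameters with $p=2$ and $\sigma l_f,\rho l_g<1$, such that $\|z_k\|=O(k^{-3})$ for a nonempty open set of free starts.*

*Proof.* Write $x=(u,w)$. Let $\varphi(u)=60|u|^{4/3}$ and $\mathcal C=\{(u,w):w\ge\varphi(u)\}$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(u)=\min\{80|u|^{2/3},\frac1{32}\}$. Take

$$f(x)=\tfrac1{64}\operatorname{dist}(x,\mathcal C)^2+\psi(u),\qquad g(y)=\tfrac1{64}y^2,\qquad Ax=\tfrac1{224}w.$$

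Then $l_f,l_g\le\frac1{16}$ and $\mathbb S=\{0\}$. The parameters $\sigma=\rho=1$, $\gamma=\frac1{10}$ and $t_k=1+\frac{k-1}{20}$ are admissible, with $\alpha=21$ and $p=2$.

Introduce the rescaled variables

$$\zeta_k=\big(k^3u_k,\ k^4(u_k-u_{k-1}),\ k^4w_k,\ k^4y_k\big),\qquad\eta_k=k^4(w_k-w_{k-1},\ y_k-y_{k-1}).$$

For $x\notin\mathcal C$, the nearest point $\hat x=(\hat u,\varphi(\hat u))$ of $\mathcal C$ satisfies

$$x-\hat x=(\varphi(\hat u)-w)(\varphi'(\hat u),-1),\qquad|u-\hat u|\le\varphi(u)-w.$$

Consequently, at $x=(k^{-3}U,k^{-4}W)$,

$$k^5\partial_uf\to198U^{5/3}-\tfrac52U^{1/3}W,\qquad k^4\partial_wf\to-\tfrac1{32}(60U^{4/3}-W),$$

locally uniformly on $\{U>0,\ W<60U^{4/3}\}$.

Let $\zeta^*=(1,-3,\frac{294}5,-\frac{42}5)$. Suppose that $\zeta_k$ lies in a small fixed neighborhood of $\zeta^*$ and that $\|\eta_k\|\le k^{-1/2}$. Then (3.2) and (3.3) give, uniformly,

$$\eta_{k+1}=O(1/k),\qquad\zeta_{k+1}=\zeta_k+\tfrac1k\Phi(\zeta_k)+o(1/k),$$

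where

$$\Phi(U,V,W,Y)=\begin{pmatrix}3U+V\\-17V-198U^{5/3}+\frac52U^{1/3}W\\2W+14Y\\2Y+14(60U^{4/3}-W)\end{pmatrix}.$$

We have $\Phi(\zeta^*)=0$. The characteristic polynomial of $D\Phi(\zeta^*)$ is

$$(\lambda^2+14\lambda+230)(\lambda^2-4\lambda+200)-39200=\lambda^4+10\lambda^3+374\lambda^2+1880\lambda+6800.$$

Its coefficients are positive and $10\cdot374\cdot1880>1880^2+10^2\cdot6800$. By the Routh–Hurwitz criterion, all roots have negative real part. Hence there are a Euclidean norm $\|\cdot\|_*$ and small constants $r,c>0$ such that

$$\|\zeta+h\Phi(\zeta)-\zeta^*\|_*\le(1-ch)r$$

whenever $\|\zeta-\zeta^*\|_*\le r$ and $h>0$ is small.

For large $k$, the conditions $\|\zeta_k-\zeta^*\|_*\le r$ and $\|\eta_k\|\le k^{-1/2}$ therefore pass from $k$ to $k+1$. They imply $\|z_k\|=O(k^{-3})$, and at a fixed large time they hold on a nonempty open set of states. □

### 3.3 Exact rates under strong convexity

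In this subsection $f,g$ are strongly convex and $Q=\nabla^2H(z^*)$. Thus $\mathcal N=\{0\}$ and $\hat Q\succ0$. The next theorem shows that the exponent in Theorem 3.1 is attained.

**Theorem 3.2.** *Let $f,g$ be strongly convex and of class $C^4$. For every start, the limit $a=\lim k^\Lambda P(z_k-z^*)$ exists, and*

$$z_k-z^*=k^{-p}Ee^{-p(\log k)B}a+o(k^{-p}),\qquad\lim_{k\to\infty}k^{2p}G(z_k)=\tfrac12\langle\hat Qa,a\rangle.$$

*If $\sigma l_f,\rho l_g<1$, then $a\ne0$ for almost every free start. Whenever $a\neq0$,*

$$G(z_k)\asymp k^{-2p},\qquad\|z_k-z^*\|\asymp\|\nabla H(z_k)+Jz_k\|\asymp k^{-p}.\tag{3.14}$$

*Proof.* The error $e_k=z_k-z^*$ satisfies (3.9), with $\|r_k\|\le C\|\bar e_k\|^2$ while it is small. Take $\nu=\frac14$ and $K\ge K_0$, and put

$$D=\|e_{K-1}\|+\|e_K\|,\qquad X_m=\max_{K-1\le k\le m}s_k^{p-1/16}\|e_k\|.$$

Since $2p-\frac18\ge p+\frac14$, estimate (3.7) gives $X_{m+1}\le C_0(D+X_m^2)$ as long as $X_m$ is small. By induction, there is $\epsilon_0>0$, independent of $K$, such that

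$$D<\epsilon_0\quad\Longrightarrow\quad\sup_mX_m\le2C_0D,\qquad\sup_{k\ge K}s_k^{p+1/4}\|r_k\|\le CD^2.\tag{3.15}$$

By (3.4) and strong convexity, $e_k\to0$. So (3.15) applies for some $K$, and (3.7) and (3.8) give the expansion with $a=K^\Lambda b$.

The limit of the gap follows from $G(z^*+e)=\frac12\langle Qe,e\rangle+O(\|e\|^3)$, the identity $E^*QE=\hat Q$, and Lemma 3.2(1). If $a=0$, the sequence is fast, so Theorem 3.1 gives the almost-everywhere statement. Finally, (3.14) holds because $\hat Q\succ0$ and $Q+J$ is invertible. □

Starts at rest form a null subset of the free starts, so they need a separate argument.

**Theorem 3.3.** *Let $f,g$ be strongly convex and real-analytic, and fix $\sigma,\rho$ and $(t_k)$. Start the algorithm at rest.*

*(a) For all but finitely many admissible $\gamma$, (3.14) holds for almost every $z_1$.*

*(b) Fix an admissible $\gamma$, and replace $A$ by $A/\varepsilon$. For all $\varepsilon>0$ outside a set with no accumulation point in $[0,\infty)$, (3.14) holds for almost every $z_1$.*

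Part (b) covers the Nesterov rule, for which only $\gamma=1$ is admissible.

*Proof.* **Step 1: the linearized problem.** In (a), set $\varepsilon=1$ and let the parameter be $\gamma\in[0,1]$, admissible or not. In (b), let the parameter be $\varepsilon\in[0,\infty)$. The operator $J$ always refers to the original $A$. The saddle point solves

$$Jz+\varepsilon P\nabla H(z)=0,\qquad(I-P)\nabla H(z)=0.$$

By strong convexity, this system has a unique solution and an invertible Jacobian for every $\varepsilon\ge0$. At $\varepsilon=0$, the solution is the minimizer of $H$ on $\ker J$. The implicit function theorem shows that $z^*$ and $Q$ extend holomorphically to a neighborhood of the parameter interval.

Let $\tilde\Theta_k=\operatorname{diag}((t_{k+1}-1+\gamma)I,t_{k+1}I)$. With $\delta_0=\delta_1$ and $w_k=P\delta_k$, the linearized algorithm is

$$\begin{aligned}
w_{k+1}&=w_k+\gamma(\gamma\varepsilon I+J\tilde\Theta_k)^{-1}\big(\varepsilon\beta_k(w_k-w_{k-1})-\varepsilon PQ\bar\delta_k-Jw_k\big),\\
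(I-P)\delta_{k+1}&=(I-P)(I-Q)\bar\delta_k.
\end{aligned}$$

The inverses are taken on $\mathcal R$. They exist on the whole parameter interval, including its left endpoint, because $t_2>1$. For large $k$ they equal $\frac{\alpha-1}kJ^{-1}+O(k^{-3/2})$, locally uniformly in the complex parameter. Thus each point of the interval has a neighborhood on which all the iterates are holomorphic.

The computation in Lemma 3.2(2) gives (3.6) on that neighborhood, with $\varrho_k=0$ and

$$\Lambda=\gamma(\alpha-1)(I+\varepsilon J^{-1}\hat Q).$$

At a point of the interval, the spectrum of $\Lambda$ lies on the line $\operatorname{Re}\zeta=\gamma(\alpha-1)$, and that of $T$ lies in the open unit disc. By Cauchy's formula, (3.5) holds uniformly on a smaller neighborhood, with $p$ equal to the value of $\gamma(\alpha-1)$ at that point. By (3.8), the linear map

$$\ell:\delta_1\mapsto\lim_{k\to\infty}k^\Lambda w_k$$

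depends analytically on the parameter, up to and including the endpoints.

This map is nonzero at the left endpoint. In (a), $\gamma=0$ gives $w_k\equiv P\delta_1$ and $\Lambda=0$, so $\ell=P$. In (b), $\varepsilon=0$ gives $w_{k+1}=(I-\Theta_k^{-1})w_k$ and $\Lambda=pI$. The diagonal entries of $I-\Theta_k^{-1}$ are positive and equal $1-p/k+O(k^{-3/2})$, so again $\ell\ne0$. Hence the parameters with $\ell=0$ have no accumulation point in the interval.

**Step 2: the nonlinear problem.** Fix an admissible $\gamma$ and $\varepsilon>0$ for which $\ell\ne0$. Let $a(z_1)$ be the limit in Theorem 3.2. The gradient $\nabla H$ extends holomorphically to a complex neighborhood of $\mathcal Z$. After decreasing $\epsilon_0$, the proof of (3.15) applies to complex sequences.

Given a real $z_1$, choose $K\ge K_0$ with $D<\epsilon_0$. This inequality persists on a complex neighborhood of $z_1$. By (3.15) and (3.8), the holomorphic maps $z_1\mapsto k^\Lambda P(z_k-z^*)$ converge uniformly there. So $a$ is real-analytic on $\mathcal Z$.

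The derivatives converge as well, which gives $Da(z^*)=\ell\ne0$. The zero set of a nonzero real-analytic map on $\mathcal Z$ is null, and Theorem 3.2 completes the proof. □

**Remark 3.1.** In one case the rate can be read off a formula. Take $f(x)=x^2/2$, $g(y)=y^2/2$, $A=s\ne0$, $\sigma=\rho=\gamma=1$ and the Nesterov rule. Then $(I+t_{k+1}J)z_{k+1}=(t_{k+1}-1)Jz_k$. For the start at rest,

$$G(z_k)=\frac{G(z_1)}{t_k^4}\prod_{j=2}^k\Big(1+\frac1{s^2t_j^2}\Big)^{-1}.$$

This is of exact order $k^{-4}$ whenever $z_1\ne0$. For $s=0$ the algorithm terminates in one step.

## 4 Conclusion and perspectives

For strongly convex $C^4$ objectives, the gap estimate $O(k^{-2})$ of [6] improves to $O(k^{-2\gamma(\alpha-1)})$. With a nonzero coupling and step sizes strictly below the inverse Lipschitz constants, this is the exact order for almost every free start, whatever the condition numbers. The corresponding lower bound on the distance to the saddle set needs no strong convexity. In continuous time, the velocity estimate of [6] is already exact for almost every trajectory of every strongly convex $C^3$ problem.

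Three questions remain. We do not know whether exceptional admissible parameters actually occur in Theorem 3.3. The example in Proposition 3.1 has $\gamma<1$, so hypotheses (i) and (ii) of Theorem 3.1 might be unnecessary when $\gamma=1$. Finally, our proofs are finite-dimensional and use the boundedness of $J^{-1}$ on $\operatorname{ran}J$. Couplings with nonclosed range in Hilbert spaces would require a different argument.
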